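# On the Necessity of Self-Regularization in Kernel Ridgeless Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benign overfitting of kernel machines is usually explained by *self-regularization*: the kernel matrix is close to a low-rank matrix plus a diagonal one, and the diagonal acts as a ridge. We prove that this mechanism is necessary. For arbitrary kernels and input distributions, both of which may vary with the sample size $n$, an interpolant that is not self-regularized is accurate only with exponentially small probability. Conversely, every self-regularized kernel absorbs label noise once it is rescaled and given a vanishing ridge. The exponential bound extends the necessity to kernels learned from the labels by any procedure that retains $o(n)$ bits about the data. In particular, learning a fixed number of bounded features in this way cannot make Gaussian kernel interpolation consistent, and learning a normalized metric cannot make Laplace or Matérn interpolation consistent.

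## 1. Introduction

Kernel interpolation of noisy labels is sometimes consistent and sometimes not. It can succeed in high dimension [3, 14], and in fixed dimension when a narrow spike is added to the kernel [10]. It fails in fixed dimension for the Laplace kernel [19]. Beaglehole, Belkin and Pandit [6] showed that, for inputs on a grid, it fails for a broad class of translation-invariant kernels at every bandwidth. They also asked whether feature learning can restore consistency.

The positive results share a mechanism, called self-induced regularization in [4]. Many weak features add up to a nearly diagonal part of the kernel matrix, so the interpolant behaves like ridge regression on the remaining features. The negative results instead rely on the structure of a particular kernel and design. This leaves open whether a different mechanism could appear for other kernels, and especially for kernels fitted to the labels.

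We show that it cannot. The relevant quantity is the *overlap* between the feature spans of two independent samples. We prove three things about it.

1. A positive overlap forces a constant prediction error, except with probability $e^{-cn}$.
2. The overlap vanishes if and only if the kernel is self-regularized. This is also equivalent to an effective-rank condition, and to benign fitting of noise by a rescaled kernel.
3. For standard kernels applied to a fixed number of features, the overlap is bounded below uniformly over large classes of feature maps.

The first two statements assume nothing about smoothness, invariance, eigenvalue decay, eigenfunctions or dimension.

**Related work.** For linear regression with independent sub-Gaussian coordinates, Bartlett, Long, Lugosi and Tsigler [3] characterized benign overfitting through effective ranks of the covariance. Kernel features rarely have independent coordinates. The works [2, 22] obtain risk bounds for more general features when the tail of the kernel matrix is well conditioned. We prove a converse to this approach.

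Inconsistency for Sobolev kernels appears in [7, 10, 19], and for other Sobolev norms in [12]. Lower bounds of order $n^{-\varepsilon}$ under an embedding condition are given in [13]. The analysis of the Gaussian kernel with varying bandwidth in [17], like that of [15], assumes that eigenfunctions can be replaced by Gaussian variables.

Two works are particularly close to our lower bound. Holzmüller [11] proved a distribution-free bound in terms of the number of features, which vanishes when that number is infinite. The eigenlearning framework [20] predicts the risk from the eigenvalues of an expected projection, and we prove that the leading term of its noise prediction is always a lower bound. Borrowed proof ideas are credited where they are used.

## 2. Problem setup

**Notation.** We write $P_V$ for the orthogonal projection onto a subspace $V$, $\|\cdot\|_F$ for the Frobenius norm, and $M_{IJ}$ for a submatrix. The symbol $o_P$ refers to convergence in probability. The kernel, the input space and the data distribution may all depend on $n$. Asymptotic statements may be read along any subsequence.

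**Nonparametric regression.** The data $\mathcal D_n=((X_i,Y_i))_{i\le n}$ are independent copies of $(X,Y)$, where $X$ has law $\mu$. The target is $f^*(x)=\mathbb E[Y\mid X=x]$, and
$$\mathrm{MSE}(\hat f)=\int(\hat f-f^*)^2\,d\mu .$$

**Consistency.** We call $\hat f_n$ *consistent* if $\hat f_n(X)-f^*(X)\to0$ in probability at an independent test input $X$. This follows from $\mathbb E\,\mathrm{MSE}(\hat f_n)\to0$, so our negative results apply to that notion too.

**Kernel interpolation.** Let $K(x,x')=\langle\varphi(x),\varphi(x')\rangle$ be a measurable kernel, with features in a real Hilbert space $\mathcal H$. With $\mathbf K=(K(X_i,X_j))$ and $\mathbf y=(Y_i)$, the minimum-norm interpolant is
$$\hat f_n(x)=\sum_{i=1}^n(\mathbf K^{-1}\mathbf y)_i\,K(X_i,x).$$
Kernel ridge regression replaces $\mathbf K$ by $\mathbf K+\lambda I$.

**Angles between spans.** For finite-dimensional subspaces, let $\operatorname{ov}(V,V')=\operatorname{tr}(P_VP_{V'})$. This is the sum of the squared cosines of their principal angles. Enlarging either subspace by $r$ dimensions increases it by an amount in $[0,r]$.

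For a tuple $S$ of inputs, let $V_S$ be the span of their features. When the two diagonal blocks are invertible,
$$\operatorname{ov}(V_S,V_T)=\operatorname{tr}\big(\mathbf K_{SS}^{-1}\mathbf K_{ST}\mathbf K_{TT}^{-1}\mathbf K_{TS}\big).\tag{2.1}$$

## 3. Model

**Data and kernels.** We use two assumptions.

**Assumption 1 (Interpolability).** The kernel matrix of any finite number of independent inputs is almost surely invertible.

**Assumption 2 (Noise).** For a fixed $\sigma>0$, the conditional law of $Y$ given $X$ has a density bounded by $1/\sigma$.

Assumption 1 holds for a strictly positive definite kernel whenever independent inputs are almost surely distinct. Assumption 2 allows skewed, heteroscedastic and heavy-tailed noise.

We say that $\hat f$ is *$\delta$-accurate* if
$$\mu\{x:|\hat f(x)-f^*(x)|>\delta\sigma\}\le\delta .$$
A consistent estimator is $\delta$-accurate with probability tending to one. An estimator that is not $\delta$-accurate has $\mathrm{MSE}\ge\delta^3\sigma^2$.

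**Definition 3.1 (Overlap).** For independent samples $S,T$ of $n$ inputs each,
$$\omega_n(K)=\frac1n\,\mathbb E\operatorname{ov}(V_S,V_T)\in[0,1].$$

**Definition 3.2 (Self-regularization).** A sequence of random positive semidefinite matrices of size $O(n)$ is *flat* if, for every $\eta>0$, only $o_P(n)$ eigenvalues lie outside $[1-\eta,1+\eta]$. The kernel is *self-regularized* if $D^{-1/2}\mathbf KD^{-1/2}$ is flat for some positive diagonal matrices $D$, which may depend on the inputs.

Equivalently,
$$\mathbf K=L+D^{1/2}(I+E)D^{1/2},\qquad \operatorname{rank}L=o_P(n),\quad\|E\|=o_P(1).$$

**Learned kernels.** Let $(K_\theta)$ be a jointly measurable family of kernels satisfying Assumption 1. A learning procedure computes $\hat\theta$ from $\mathcal D_n$, possibly using randomness, and then interpolates the same data with $K_{\hat\theta}$. The procedure has *sublinear information* if the mutual information $I(\hat\theta;\mathcal D_n)$ is $o(n)$. This holds, whatever the training algorithm, when $\hat\theta$ is stored in $o(n)$ bits.

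## 4. Main result: Consistency requires self-regularization

**Theorem 4.1 (Lower bound for all kernels).** Let Assumption 1 hold.

(a) If $\operatorname{Var}(Y\mid X)\ge v$ almost surely, then $\mathbb E\,\mathrm{MSE}(\hat f_n)\ge v\,\omega_n(K)$.

(b) Under Assumption 2, let $0<\omega\le\omega_n(K)$ and $\delta=(\omega/64)^4$. Then
$$\mathbb P(\hat f_n\text{ is }\delta\text{-accurate})\le 6\exp(-\omega^2n/1024).$$

**Theorem 4.2 (Characterization).** Let Assumption 1 hold and let $\mathcal H$ be separable. The following are equivalent.

(a) *Vanishing overlap.* $\omega_n(K)\to0$.

(b) *Self-regularization.* The kernel is self-regularized.

(c) *Large effective rank.* There are subspaces $V_n\subset\mathcal H$ of dimension $o(n)$ and sets $B_n$ with $\mu(B_n)\to1$ such that
$$\big\|\mathbb E[\psi(X)\otimes\psi(X)\,\mathbf 1_{B_n}(X)]\big\|=o(1/n),\qquad \psi(x)=\frac{(I-P_{V_n})\varphi(x)}{\|(I-P_{V_n})\varphi(x)\|}.$$

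(d) *Benign fitting of noise.* There are positive functions $a_n$ and ridges $\lambda_n\ge0$ with the following property. Train kernel ridge regression with kernel $a_n(x)K(x,x')a_n(x')$ on independent $N(0,1)$ labels. Then its mean squared training error and its prediction at a test input both tend to zero in probability.

Thus a consistent kernel interpolant satisfies all four conditions. The exponential bound gives the same obstruction for learned kernels. Below, $\omega_n(K_{\hat\theta})$ is computed with $\hat\theta$ frozen and fresh inputs.

**Corollary 4.3 (Learned kernels).** Under Assumption 2, if a procedure with sublinear information is consistent, then $\omega_n(K_{\hat\theta})\to0$ in probability.

We now consider kernels $K_\Phi(x,x')=\kappa(\Phi(x)-\Phi(x'))$, where $\Phi$ takes values in $\mathbb R^m$ with $m$ fixed. The bandwidth is absorbed into $\Phi$. For an $m\times d$ matrix $A$ with singular values $s_1,\dots,s_d\ge0$, put
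$$N(A)=\prod_{j=1}^d\max(1,s_j).$$

Fix $C\ge1$. We call $\Phi$ *admissible* if the law of $\Phi(X)$ has no atoms and one of the following holds.

- **(G)** The kernel is Gaussian, $\kappa(z)=e^{-|z|^2/2}$. With probability at least $1/C$, $\Phi(X)$ lies in a box of any position and orientation whose half-sides $L_j\ge1$ satisfy $\prod_jL_j\le Cn$. The input law is arbitrary.
- **(M)** The fixed kernel $\kappa$ has spectral density comparable to $(1+|\zeta|^2)^{-\nu-m/2}$ for some $\nu>0$, as the Laplace and Matérn kernels do. The input has a density at most $C$ on $[0,1]^d$, with $d$ fixed. On a set of measure at least $1/C$, $\Phi(x)=Ax+b$ with $N(A)\le Cn$.

**Theorem 4.4 (Inconsistency with learned features).** Under Assumption 2 there is $\delta>0$ such that, for every target and every procedure with sublinear information,
$$\mathbb P\big(\hat\Phi\text{ is admissible and }\hat f_n\text{ is }\delta\text{-accurate}\big)\to0 .$$

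Case (G) covers deep kernel learning [26] with bounded, atomless features and any bandwidth of order at least $n^{-1/m}$. The feature network may have any architecture and may grow with $n$, provided its weights occupy $o(n)$ bits.

Case (M) covers ridgeless recursive feature machines [18] whose metric is trace-normalized and stored in $o(n)$ bits, at any bandwidth of order at least $n^{-1/d}$. It also covers atomless features computed by a ReLU network of fixed architecture with Lipschitz constant $O(n^{1/d})$, since such a network has boundedly many affine pieces.

For the Gaussian kernel with a learned metric, the restriction on scale can be removed.

**Theorem 4.5 (Inconsistency for all Gaussian metrics).** Let $\mu$ have a fixed density on $[0,1]^d$ that is bounded above and away from zero. Fix a non-zero $f^*\in L^2(\mu)$, and let Assumption 2 hold. There is $c>0$ such that, for every non-zero $d\times d$ matrix $\hat A$ learned with sublinear information, interpolation with $e^{-|\hat A(x-x')|^2/2}$ satisfies $\mathbb P(\mathrm{MSE}(\hat f_n)\ge c)\to1$.

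**Remark 4.6 (Interpretation of the overlap).** For separable $\mathcal H$, let $\Pi=\mathbb EP_{V_S}$. Then $\operatorname{tr}\Pi=n$ and $\omega_n=\operatorname{tr}(\Pi^2)/n$. The eigenvalues of $\Pi$ play the role of the learnabilities in [20], where the predicted noise error is $v\,\omega_n/(1-\omega_n)$.

**Remark 4.7 (Note on condition (c)).** Suppose the kernel has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, $V_n$ is a leading eigenspace of dimension $k$, and $\operatorname{dist}(\varphi(x),V_n)$ is constant. This occurs for translation-invariant kernels on a torus with uniform inputs. Taking $B_n$ to be the whole input space, the norm in (c) is the reciprocal of the effective rank $\sum_{i>k}\lambda_i/\lambda_{k+1}$ of [3]. In this situation our proof of (d) uses a constant $a_n$, so no rescaling is needed.

**Remark 4.8 (Note on condition (d)).** In general, self-regularization does not make the unmodified interpolant consistent. Take $K(x,x')=\min(x,x')$ and $X=e^{-n^3U}$, with $U$ uniform on $[0,1]$. With probability tending to one, any two of $n+1$ inputs differ by a factor of at least $e^{\sqrt n}$. So (b) holds with $D=\operatorname{diag}\mathbf K$. But the interpolant is piecewise linear, and it asymptotically copies the label of the next smaller training input.

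The next section contains the two lemmas behind Theorem 4.1. The remaining proofs are in the appendices.

## 5. Decomposition of the overlap

The overlap factors into the weights with which two samples predict each other.

Let $S=(x_i)_{i\le n}$ and $S'=(x_i')_{i\le n}$ have invertible kernel matrices. Suppose $x_i=x_i'$ for $i\in\mathcal C$, and let $\Delta$ be the complement of $\mathcal C$. For $i,j\in\Delta$, let $W_{ji}$ be the coefficient of the $i$-th label in the prediction at $x_j'$ after training on $S$. Define $W'$ with $S$ and $S'$ exchanged.

**Lemma 5.1 (Exchange identity).** The eigenvalues of $WW'$ lie in $[0,1]$, and
$$\operatorname{tr}(WW')=\operatorname{ov}(V_S,V_{S'})-|\mathcal C|.$$

*Proof.* Let $V_0$ be the span of the common features. For $i\in\Delta$, put $u_i=(I-P_{V_0})\varphi(x_i)$ and $u_i'=(I-P_{V_0})\varphi(x_i')$. Let $G,G'$ be their Gram matrices, and let $H_{ji}=\langle u_j',u_i\rangle$.

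The component of the interpolant in $V_0$ depends only on the labels in $\mathcal C$. Solving for the orthogonal component gives $W=HG^{-1}$ and $W'=H^\top G'^{-1}$. Hence $WW'$ is similar to $G'^{-1/2}HG^{-1}H^\top G'^{-1/2}$. Its eigenvalues are the squared cosines of the principal angles between $\operatorname{span}(u_i)$ and $\operatorname{span}(u_i')$. The common subspace contributes a further $|\mathcal C|$ to the overlap. ∎

*Proof of Theorem 4.1(a).* Take $S,S'$ independent and $\mathcal C=\emptyset$. Conditional independence of the labels gives $\mathbb E\,\mathrm{MSE}\ge v\,\mathbb E\|W\|_F^2/n$. The matrices $W,W'$ have the same law, and $2\operatorname{tr}(WW')\le\|W\|_F^2+\|W'\|_F^2$. ∎

A large Frobenius norm could come from a single direction in label space, which a learned kernel might avoid. To obtain exponentially small probabilities we use determinants.

**Lemma 5.2 (One of the two samples predicts badly).** Let Assumption 2 hold. Suppose $\operatorname{tr}(WW')\ge2\beta n$ with $\beta>0$, and let $\delta\le\beta^{3/2}/(2e^2)$. Then at least one of $S,S'$ has the following property. Given the inputs, its interpolant is within $\delta\sigma$ of $f^*$ at all points of the other sample indexed by $\Delta$ with probability at most $e^{-\beta n}$.

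*Proof.* At least $k=\lceil\beta n\rceil$ eigenvalues of $WW'$ are at least $\beta$. So the $k$-th elementary symmetric function of the eigenvalues is at least $\beta^k$. By Cauchy–Binet,
$$\sum_{|I|=|J|=k}\det W_{JI}\,\det W'_{IJ}\ge\beta^k .$$
There are at most $\binom nk^2\le(e/\beta)^{2k}$ terms. Therefore one of the two matrices, say $W$, has a minor with $|\det W_{JI}|\ge(\beta^{3/2}/e)^k$.

Condition on all labels outside $I$. Accuracy at the points indexed by $J$ confines $\mathbf y_I$ to a parallelepiped of volume $(2\delta\sigma)^k/|\det W_{JI}|$. The density of $\mathbf y_I$ is at most $\sigma^{-k}$. The probability is thus at most $(2e\delta\beta^{-3/2})^k\le e^{-k}$. ∎

## 6. Discussion and Outlook

A method that ends with kernel interpolation has only two routes to consistency. Either its kernel has vanishing overlap, which is self-regularization, or it retains a number of bits about the sample that is not $o(n)$. This gives a negative answer to the feature-learning question of [6] for the kernel methods in Theorems 4.4 and 4.5. It does not settle the question for networks large enough to memorize their labels.

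Three further questions remain. Our determinant argument needs a noise density, so discrete label noise is not covered by the exponential bound. For Matérn kernels we do not treat $N(A)\gg n$ or general nonlinear features. Finally, our bounds do not distinguish tempered from catastrophic overfitting [15].

**The Role of Data Dimension.** The input dimension does not enter Theorems 4.1 and 4.2, or case (G). What matters for the Gaussian kernel is the number $m$ of features it receives. Multiplying the dimension of an approximating subspace by $m$, and adding $O(n)$ directions, halves the residual (Lemma C.2). Self-regularization requires a residual that $O(n)$ further directions cannot reduce. These two properties are incompatible when $m$ is fixed.

# Appendices

## A. Proof of main result

We use McDiarmid's inequality [16]. If changing any one of $N$ independent variables changes $F$ by at most $1$, then each of $\mathbb P(F\ge\mathbb EF+t)$ and $\mathbb P(F\le\mathbb EF-t)$ is at most $e^{-2t^2/N}$.

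**Lemma A.1.** If any two elements of $\mathcal A\subset\{0,1\}^N$, not necessarily distinct, agree in at least $t$ coordinates, then $2^{-N}|\mathcal A|\le e^{-t^2/(2N)}$.

*Proof.* The Hamming distance to $\mathcal A$ vanishes on $\mathcal A$ and is at least $t$ on its antipodal set. These two sets have the same size. On one of them the distance deviates from its mean by at least $t/2$, so McDiarmid's inequality applies. ∎

**Proof of Theorem 4.1(b).** Put $\beta=\omega/8$, so that $\delta=\beta^4/4096$. We use the paired ghost sample of [24].

Draw independent inputs $Z_i^0,Z_i^1$ for $i\le n$, and a uniform $s\in\{0,1\}^n$. The training inputs are $S(s)=(Z_i^{s_i})$ and the test inputs are $T(s)=(Z_i^{1-s_i})$. Write $O(s)=\operatorname{ov}(V_{S(s)},V_{T(s)})$.

*Step 1: Reduction to the test sample.* Let $\mathcal G$ be the event that the error exceeds $\delta\sigma$ at no more than $2\delta n$ test inputs. Markov's inequality, applied given the training data, shows
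$$\mathbb P(\hat f_n\text{ is }\delta\text{-accurate})\le2\,\mathbb P(\mathcal G).$$
Replacing one input changes the overlap by at most $1$. Hence
$$\mathbb P(O(s)<\omega n/2)\le e^{-\omega^2n/4}.$$

*Step 2: Few splits are favorable.* Fix all the $Z_i^0,Z_i^1$, and a set $E$ of at most $2\delta n$ indices. Let $p(s,E)$ be the probability, over the labels, that the error is at most $\delta\sigma$ at every test input with index outside $E$. Call $s$ *favorable* if
$$O(s)\ge\omega n/2=4\beta n\qquad\text{and}\qquad p(s,E)>e^{-\beta n}.$$

Let $s,s'$ be favorable and agree on $E$, and let $\mathcal C\supset E$ be their full agreement set. We claim that $|\mathcal C|>\beta n$.

Suppose not, and apply Lemma 5.1 to $S(s)$ and $S(s')$. The tuples $T(s)$ and $S(s')$ differ only on $\mathcal C$. Therefore
$$\operatorname{tr}(WW')\ge O(s)-2|\mathcal C|\ge2\beta n .$$
Outside $\mathcal C$, the training inputs of each split are the test inputs of the other, and none of these indices is in $E$. Lemma 5.2 gives $\min\{p(s,E),p(s',E)\}\le e^{-\beta n}$, a contradiction.

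So favorable splits with a given pattern on $E$ agree pairwise in at least $(\beta-2\delta)n\ge\beta n/2$ of the remaining coordinates. By Lemma A.1, applied to each pattern, the fraction of favorable splits is at most $e^{-\beta^2n/8}$. Consequently
$$2^{-n}\sum_s p(s,E)\,\mathbf 1\{O(s)\ge\omega n/2\}\le e^{-\beta n}+e^{-\beta^2n/8}.$$

*Step 3: Union over $E$.* The binary entropy satisfies $h(p)\le2\sqrt p$. So there are at most $e^{nh(2\delta)}\le e^{\beta^2n/16}$ sets $E$. Combining the steps,
$$\mathbb P(\mathcal G)\le e^{-\omega^2n/4}+e^{\beta^2n/16}\big(e^{-\beta n}+e^{-\beta^2n/8}\big)\le3e^{-\beta^2n/16}.$$
Since $\beta^2/16=\omega^2/1024$, the theorem follows. ∎

**Proof of Corollary 4.3.** We use the information argument of [5]. Fix $\omega\in(0,1]$. Consider the event that $\omega_n(K_{\hat\theta})\ge\omega$ and the interpolant is $(\omega/64)^4$-accurate, and let $q$ be its probability.

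Under the product of the marginal laws of $\hat\theta$ and $\mathcal D_n$, this event has probability at most $6e^{-\omega^2n/1024}$. Data processing for relative entropy gives
$$I(\hat\theta;\mathcal D_n)\ge q\,(\omega^2n/1024-\log6)-\log2 .\tag{A.1}$$
Thus $q\to0$. Consistency makes the interpolant accurate with probability tending to one, so $\mathbb P(\omega_n(K_{\hat\theta})\ge\omega)\to0$. ∎

## B. Characterization: Proof of Theorem 4.2

### B.1. Intermediate lemmas

**Lemma B.1 (Flat matrices).**

(i) Flatness is preserved by taking principal submatrices, inverses and Schur complements, and by adding $o_P(n)$ rows and columns. It is also preserved by congruence with a flat diagonal matrix.

(ii) $M$ is flat if and only if $\|(M+I)^{-1}-I/2\|_F^2=o_P(n)$. It is flat if $\|M-I\|_F^2=o_P(n)$.

(iii) If vectors with a flat Gram matrix are divided into two groups, the overlap of the two spans is $o_P(n)$.

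*Proof.* By the min–max principle [1], $M$ is flat exactly when, for each $\eta$, the inequality $|v^\top Mv-|v|^2|\le\eta|v|^2$ holds on a subspace of codimension $o_P(n)$. Intersecting such subspaces proves (i) for submatrices, added rows and diagonal congruence. Inverses and (ii) follow by inspecting eigenvalues. A Schur complement is the inverse of a principal submatrix of the inverse.

For (iii), suppose $r$ eigenvalues lie outside $[1-\eta,1+\eta]$. Intersect the span of the other eigenvectors with each of the two coordinate subspaces. For $v,v'$ in the respective intersections,
$$|v^\top Mv'|\le\eta|v||v'|,\qquad v^\top Mv\ge(1-\eta)|v|^2,$$
and the second inequality also holds for $v'$. The overlap is therefore at most $2r+O(n)\eta^2/(1-\eta)^2$. ∎

The next scaling is a regularized form of the Tyler–Forster normalization [8, 23].

**Lemma B.2 (Finding the diagonal).** Let $\mathbf K$ be a positive definite Gram matrix of even size. There is a positive diagonal $D$, equivariant under permutations, such that $M=D^{-1/2}\mathbf KD^{-1/2}$ satisfies
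$$\|(M+I)^{-1}-I/2\|_F^2\le4\,\mathbb E_{S,T}\operatorname{ov}(V_S,V_T).$$
Here $(S,T)$ is a uniformly random division into halves.

*Proof.* Minimize $\log\det(\mathbf K+D)-\frac12\sum_i\log D_{ii}$. The bound $\det(\mathbf K+D)\ge\prod_i(\lambda_{\min}(\mathbf K)+D_{ii})$ shows that this function is coercive in the variables $\log D_{ii}$. Expanding the determinant in principal minors shows that it is strictly convex in them. So the minimizer is unique, and hence equivariant. Stationarity says that $R=(M+I)^{-1}$ has every diagonal entry equal to $1/2$.

Fix $(S,T)$. For a positive definite matrix $Q$, let $O(Q)$ be the right side of (2.1) with $Q$ in place of $\mathbf K$. The Schur complement formula gives
$$O(Q)=|S|-\operatorname{tr}\Big(Q_{SS}^{-1}\big((Q^{-1})_{SS}\big)^{-1}\Big)=O(Q^{-1}).$$
Also, $O(Q)$ decreases when the diagonal blocks increase. Since $R\preceq I$,
$$\|R_{ST}\|_F^2\le O(R)=O(M+I)\le O(M)=\operatorname{ov}(V_S,V_T).$$
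Each ordered pair $i\ne j$ lies in $S\times T$ with probability at least $1/4$. Averaging proves the bound. ∎

Let $t(N)$ be the expected overlap of two independent samples of size $N$, for the $n$-th kernel and input law. Thus $t(n)=n\omega_n$.

**Lemma B.3 (Changing the sample size).** If $t(N_0)=o(n)$ for some $N_0\asymp n$, then $t(N)=o(n)$ for every $N=O(n)$.

*Proof.* Choose a fixed $k$ with $N\le kN_0$. Draw $2k$ independent samples of size $N_0$, and take an orthonormal basis of each span. The joint Gram matrix $G$ of these bases satisfies
$$\mathbb E\|G-I\|_F^2=2k(2k-1)\,t(N_0)=o(n).$$
By Lemma B.1, the first $k$ samples and the last $k$ have overlap $o_P(n)$. This overlap is at most $kN_0$, so its mean $t(kN_0)$ is $o(n)$. Finally, $t$ is nondecreasing. ∎

### B.2. The implications

**(a) ⇔ (b).** Assume (a). Lemmas B.2 and B.3 and exchangeability show that the scaled kernel matrix $M$ is flat for every even sample size $O(n)$. Passing to a principal submatrix gives (b).

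Conversely, diagonal scaling does not change spans. So (b) and Lemma B.1(iii) give $t(\lfloor n/2\rfloor)=o(n)$, and Lemma B.3 gives (a). Neither direction uses separability.

**(a) ⇒ (c).** Fix $\varepsilon\in(0,1/4)$ and even integers $k\sim\varepsilon n$ and $N\sim n/\varepsilon$. Draw $k+N$ inputs, and let $U$ denote the first $k$. Their scaled kernel matrix $M$ is flat and has a permutation-invariant law.

Let $M'$ be the Schur complement obtained by eliminating $U$. It is flat, and its diagonal entries are
$$d_i=\operatorname{dist}(\varphi(X_i),V_U)^2/D_{ii}.$$
Let $M^{(i)}$ be the principal submatrix of $M$ on $U\cup\{i\}$. The identity $1/(Q^{-1})_{ii}=\min_{v_i=1}v^\top Qv$ gives
$$\frac1{((M'+I)^{-1})_{ii}}\le d_i+1\le\frac1{((M^{(i)}+I)^{-1})_{ii}}.$$
Both matrices are flat, exchangeable and of size comparable to $n$. By Lemma B.1(ii), both denominators tend to $1/2$ in probability. Hence $d_i\to1$ in probability, and $\operatorname{diag}(d_i)$ is flat.

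Let $\chi(x)$ be the unit vector along $(I-P_{V_U})\varphi(x)$. The Gram matrix $G$ of the last $N$ vectors $\chi(X_i)$ is $\operatorname{diag}(d_i)^{-1/2}M'\operatorname{diag}(d_i)^{-1/2}$, so it is flat. Its trace is exactly $N$. Its smallest $N-k$ eigenvalues sum to at least $N-k-o_P(n)$, so its largest $k$ sum to at most $k+o_P(n)$. The latter sum is bounded by $N$, and therefore has mean at most $2k$ for large $n$.

Fix a realization of $U$ for which the conditional mean is at most $2k$. Let $Q$ project onto the top $k$ eigenvectors of $\Sigma=\mathbb E[\chi(X)\otimes\chi(X)]$. By Ky Fan's maximum principle [1], $\sum_i\|Q\chi(X_i)\|^2$ is at most the sum of the top $k$ eigenvalues of $G$. Therefore
$$\operatorname{tr}(Q\Sigma)\le2k/N,\qquad\|(I-Q)\Sigma\|\le2/N .$$

Set $V=V_U\oplus\operatorname{range}Q$ and $B=\{x:\|Q\chi(x)\|^2\le1/2\}$. On $B$, normalizing $(I-Q)\chi$ multiplies its length by at most $\sqrt2$. Hence
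$$\dim V\le2k,\qquad\mu(B^c)\le4k/N,\qquad\|\mathbb E[\psi\otimes\psi\,\mathbf 1_B]\|\le4/N .$$
Letting $\varepsilon\to0$ sufficiently slowly proves (c).

**(c) ⇒ (d).** By Assumption 1, $\varphi(X)\notin V_n$ almost surely. Put $a_n(x)=1/\operatorname{dist}(\varphi(x),V_n)$. The rescaled feature is then $u(x)+\psi(x)$, with $u(x)\in V_n$.

Let $X_0$ be the test input, and write $u_i=u(X_i)$ and $\psi_i=\psi(X_i)$. Let $\Sigma$ be the operator in (c), and let $G$ be the Gram matrix of $\psi_0,\dots,\psi_n$.

Only $o_P(n)$ inputs lie outside $B_n$. Among the others, the squared off-diagonal entries of $G$ have expected sum at most
$$(n+1)^2\operatorname{tr}\Sigma^2\le(n+1)^2\|\Sigma\|=o(n).$$
So $G$ is flat. Choose $\eta_n\to0$ such that only $o_P(n)$ of its eigenvalues exceed $1+\eta_n$.

For a ridge $0<\lambda\le1$, the prediction at $X_0$ is $\sum_{i\ge1}w_iY_i$, where $w$ minimizes
$$J(w)=\Big\|u_0-\sum_{i\ge1}w_iu_i\Big\|^2+\Big\|\psi_0-\sum_{i\ge1}w_i\psi_i\Big\|^2+\lambda|w|^2 .$$
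Let $\rho$ be the squared norm of the projection of $\psi_0$ onto $\operatorname{span}(\psi_1,\dots,\psi_n)$. Then $\mathbb E\rho\le\mu(B_n^c)+n\|\Sigma\|\to0$, and
$$J(w)\ge1-\rho+\lambda|w|^2.\tag{B.1}$$

We next construct a competitor. Let $\mathcal W\subset\mathbb R^{n+1}$ consist of the vectors $v$ with $\sum_iv_iu_i=0$ that lie in the spectral subspace of $G$ for $[0,1+\eta_n]$. Its codimension is $o_P(n)$. Put $h=1-(P_{\mathcal W})_{00}$. By exchangeability,
$$\mathbb Eh=\mathbb E\operatorname{codim}\mathcal W/(n+1)\to0.$$

When $h<1$, the vector $v=P_{\mathcal W}e_0/(1-h)$ has $v_0=1$ and $|v|^2=1/(1-h)$. The weights $(-v_i)_{i\ge1}$ thus give $J\le(1+\eta_n+h)/(1-h)$. With (B.1), the optimal weights satisfy
$$\lambda|w|^2\le\rho+\frac{\eta_n+2h}{1-h}.$$
The right side is $o_P(1)$ and does not depend on $\lambda$. If $\lambda_n\to0$ slowly enough, then $|w|\to0$ in probability, and so does the prediction.

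Finally, let $\gamma_i$ be the eigenvalues of the rescaled training matrix $\widetilde{\mathbf K}$. Given the inputs, the mean squared training error has expectation
$$\frac1n\sum_i\Big(\frac{\lambda_n}{\lambda_n+\gamma_i}\Big)^2\tag{B.2}$$
and variance at most $2/n$. The matrix $\widetilde{\mathbf K}$ dominates a principal submatrix of $G$, so all but $o_P(n)$ of the $\gamma_i$ are at least $1/2$. Hence (B.2) tends to zero in probability.

**(d) ⇒ (b).** Attach to each input an independent uniform mark $\tau\in[0,1]$, and define
$$K^+\big((x,\tau),(x',\tau')\big)=a_n(x)K(x,x')a_n(x')+\lambda_n\mathbf 1\{\tau=\tau'\}.$$
At a test input, interpolation with $K^+$ almost surely equals the estimator in (d). Theorem 4.1(b), with target zero, gives $\omega_n(K^+)\to0$. By (a) ⇒ (b), the matrix $D^{-1/2}(\widetilde{\mathbf K}+\lambda_nI)D^{-1/2}$ is flat for some diagonal $D$.

The training error vanishes and has conditional variance at most $2/n$, so (B.2) tends to zero in probability. Thus, for each $\eta>0$, the quadratic forms satisfy
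$$\widetilde{\mathbf K}\preceq\widetilde{\mathbf K}+\lambda_nI\preceq(1+\eta)\widetilde{\mathbf K}$$
on a subspace of codimension $o_P(n)$. So $D^{-1/2}\widetilde{\mathbf K}D^{-1/2}$ is flat. Absorbing the factors $a_n(X_i)$ into $D$ proves (b). ∎

## C. Learned features: Proofs of Theorems 4.4 and 4.5

In this appendix, $\phi(z)=\kappa(\cdot-z)$ is the canonical feature map of $\kappa$.

**Lemma C.1 (The residual cannot be reduced).** Let $V_n$ be as in Theorem 4.2(c). For any subspaces $V_n'$ of dimension $O(n)$,
$$\frac{\operatorname{dist}(\varphi(X),V_n+V_n')}{\operatorname{dist}(\varphi(X),V_n)}\to1\quad\text{in probability}.$$

*Proof.* Let $Q$ project onto the orthogonal complement of $V_n$ in $V_n+V_n'$. The squared ratio is $1-\|Q\psi(X)\|^2$. Moreover $\mathbb E\|Q\psi(X)\|^2\le\mu(B_n^c)+O(n)\cdot o(1/n)\to0$. ∎

### C.1. Gaussian kernel

The next proof is a division argument in the style of Gleason's problem [9].

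**Lemma C.2 (Halving the residual).** Let $\kappa$ be Gaussian, and consider a box in $\mathbb R^m$ with half-sides $L_j\ge1$. For every finite-dimensional $V$ there is a subspace $V'$ such that
$$\dim V'\le m\dim V+C_m\prod_jL_j,\qquad \operatorname{dist}(\phi(z),V')\le\tfrac12\operatorname{dist}(\phi(z),V)$$
for all $z$ in the box.

*Proof.* By invariance, take the box to be $\prod_j[-L_j,L_j]$. The reproducing kernel Hilbert space is $\mathcal H_1^{\otimes m}$. By [21], $\mathcal H_1$ consists of the entire functions, real on the real axis, for which
$$\|g\|^2=\frac1\pi\iint|g(x+iy)|^2e^{-2y^2}\,dx\,dy<\infty .$$

*Division in one variable.* Let $T(z)=T_q(z/L)$, where $T_q$ is the Chebyshev polynomial of degree $q$ and $L\ge1$. It has $q$ simple real zeros, and $|T|\le1$ on $[-L,L]$.

Write $z/L=\cos(\alpha+i\beta)$. If $|\operatorname{Im}z|\ge1$, then $\sinh|\beta|\ge1/L$, so $|\beta|\ge1/(2L)$. It follows that
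$$|T(z)|\ge\Lambda:=\sinh(q/2L)\qquad\text{for }|\operatorname{Im}z|\ge1 .$$

Suppose $g\in\mathcal H_1$ vanishes at the zeros of $T$. Then $h=g/T$ is entire. It belongs to $\mathcal H_1$ because $|T|\ge1$ outside a compact set.

Put $F(y)=\int|h(x+iy)|^2dx$. By Plancherel's theorem, $F(y)+F(-y)$ is a constant multiple of $\int|\hat h(\zeta)|^2\cosh(2y\zeta)\,d\zeta$, so it increases with $|y|$. The part of $\|h\|^2$ from $|y|<1$ is therefore at most $e^8$ times the part from $1\le|y|\le2$. This gives
$$\|h\|\le\sqrt{1+e^8}\,\Lambda^{-1}\|g\| .$$

Let $P$ project onto the span of the kernel sections at the zeros of $T$, and put $Bg=(g-Pg)/T$. Taking $q=\lceil c_mL\rceil$ with $c_m$ large enough gives $\|B\|\le1/(2m)$.

*Several variables.* Let $P_j,B_j$ be these operators acting on the $j$-th variable with $L=L_j$, and let $T^{(j)}$ be the corresponding polynomial. Put $R_j=B_jP_1\cdots P_{j-1}$. Telescoping gives
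$$g(z)-(P_1\cdots P_mg)(z)=\sum_{j=1}^mT^{(j)}(z_j)\,(R_jg)(z).$$

Define $V'=\operatorname{range}(P_1\cdots P_m)+\sum_jR_j^*V$, which has the stated dimension. Let $g\perp V'$ have norm one. Then $P_1\cdots P_mg=0$, and each $R_jg$ is orthogonal to $V$. For $z$ in the box,
$$|g(z)|\le\sum_j\|R_jg\|\operatorname{dist}(\phi(z),V)\le\tfrac12\operatorname{dist}(\phi(z),V).$$
The supremum of the left side over such $g$ is $\operatorname{dist}(\phi(z),V')$. ∎

### C.2. Matérn kernels

We use two standard estimates from scattered data approximation [25], with proofs for completeness.

**Lemma C.3.** Let $\kappa$ be as in (M). There are constants $c_1,C_1,q_1>0$ such that the following hold for $0<r\le1$.

(i) For every cube of side $r$, there is a subspace of dimension at most $q_1$ within squared distance $C_1r^{2\nu}$ of every $\phi(z)$ with $z$ in the cube.

(ii) The kernel matrix of any finite $r$-separated set is at least $c_1r^{2\nu}I$.

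*Proof.* For (i), use tensor Lagrange interpolation of a fixed degree $q>\nu$ on a regular grid in the cube. Its error functional at $z$ has bounded total variation and annihilates polynomials of degree at most $q$. On $e^{i\langle\zeta,\cdot\rangle}$ it therefore has modulus $O(\min(1,r|\zeta|)^{q+1})$. Its squared norm is at most a constant times
$$\int\min(1,r|\zeta|)^{2q+2}\,|\zeta|^{-2\nu-m}\,d\zeta=O(r^{2\nu}).$$
Take the span of the features at the grid nodes.

For (ii), fix a smooth function $\chi$ supported in $|z|<1/2$ with $\chi(0)=1$. Given coefficients $\alpha$, put $g=\sum_i\alpha_i\chi((\cdot-z_i)/r)$. The supports are disjoint, so $\|g\|_{H^j}^2=O(r^{m-2j}|\alpha|^2)$ for each integer $j\ge0$. Interpolating to the order $\nu+m/2$ gives $\|g\|^2_{\mathcal H}=O(r^{-2\nu}|\alpha|^2)$. Now apply Cauchy–Schwarz to $|\alpha|^2=\langle g,\sum_i\alpha_i\phi(z_i)\rangle$. ∎

### C.3. Proof of Theorem 4.4

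By (A.1), it suffices to show that $\omega_n(K_\Phi)$ is bounded away from zero, uniformly over admissible $\Phi$ and large $n$. Suppose instead that it tends to zero along a sequence of admissible maps. Theorem 4.2 provides subspaces $V_n$ of dimension $o(n)$ to which Lemma C.1 applies.

*Case (G).* Lemma C.2 gives subspaces of dimension $O(n)$ that halve the residual on a set of measure at least $1/C$. This contradicts Lemma C.1.

*Case (M).* Let $F$ be the set on which $\Phi(x)=Ax+b$. Since $\Phi(X)$ has no atoms, $A\ne0$. By continuity there is $r\in(0,1]$ with $N(A/r)=Cn$.

Working in the singular directions of $A$ gives two estimates, with constants independent of $n$:

- For fixed $\eta\in(0,1)$, the set $\Phi(F)$ is covered by $O(\eta^{-d}n)$ cubes of side $\eta r$.
- The preimage in $F$ of a ball of radius $r$ has measure at most $C\prod_j\min(\sqrt d,2r/s_j)=O(1/n)$.

By the first estimate and Lemma C.3(i), a subspace of dimension $O(n)$ is within squared distance $C_1(\eta r)^{2\nu}$ of $\phi(z)$ for all $z\in\Phi(F)$. Lemma C.1 then shows that, for large $n$,
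$$\operatorname{dist}(\phi(\Phi(x)),V_n)^2\le2C_1(\eta r)^{2\nu}$$
on a subset of $F$ of measure at least $1/(2C)$.

By the second estimate, the image of this subset contains $p\ge c_2n$ points that are $r$-separated, where $c_2>0$ does not depend on $\eta$. Projecting their features away from $V_n$ changes their Gram matrix by rank at most $\dim V_n$. By Lemma C.3(ii), at least $p-\dim V_n$ eigenvalues remain at least $c_1r^{2\nu}$. Taking the trace,
$$c_1r^{2\nu}(p-o(n))\le2C_1(\eta r)^{2\nu}p .$$
This is false for small fixed $\eta$ and large $n$. ∎

### C.4. Proof of Theorem 4.5

As in [6], we show that very narrow kernels have a large approximation error. The argument adapts the classical bound on the rank of the Hankel matrix of an exponential sum.

Choose a ball $B_0$ of radius $\rho$ with $\int_{B_0}|f^*|>0$, such that the concentric ball of radius $\rho\sqrt d$ lies in $[0,1]^d$. Given $A$, let $Q$ be the concentric cube of half-side $\rho$ aligned with the right singular vectors of $A$. Then $B_0\subset Q\subset[0,1]^d$.

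We claim that every function $g(x)=\sum_{i\le n}\alpha_ie^{-|A(x-x_i)|^2/2}$ satisfies
$$\int_Q|g|\le C_2\sqrt{n/N(A)}\;\|g\|_{L^2(Q)},\tag{C.1}$$
where $C_2$ depends only on $\rho$ and $d$.

By the parallelogram law,
$$G(u,v):=g\Big(\frac{u+v}2\Big)e^{-|A(u-v)|^2/8}=\sum_{i\le n}\alpha_i\,e^{-|A(u-x_i)|^2/4}\,e^{-|A(v-x_i)|^2/4}.$$
So every matrix $\mathbf G=(G(u_a,u_b))$ has rank at most $n$. Its nuclear norm is thus at most $\sqrt n\|\mathbf G\|_F$, and hence
$$\sum_a|g(u_a)|=\sum_a|\mathbf G_{aa}|\le\sqrt n\,\|\mathbf G\|_F .\tag{C.2}$$

Divide the $j$-th side of $Q$ into $\lceil\max(1,s_j)\rceil$ equal parts. This gives $N'\ge N(A)$ cells, indexed by integer vectors $a$. Place $u_a$ in cell $a$ at a uniformly random offset common to all cells. The left side of (C.2) then has mean $(N'/|Q|)\int_Q|g|$.

We have $|A(u_a-u_b)|\ge\rho|a-b|$. For each fixed difference $a-b$, the midpoints $(u_a+u_b)/2$ are uniform on disjoint translates of a cell inside $Q$. Therefore
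$$\mathbb E\|\mathbf G\|_F^2\le\frac{N'}{|Q|}\int_Qg^2\cdot\sum_{\ell\in\mathbb Z^d}e^{-\rho^2|\ell|^2/4}.$$
Taking expectations in (C.2) proves (C.1).

The density is bounded away from zero. So there is a constant $c_3>0$ such that $\mathrm{MSE}(g)<c_3$ implies
$$\int_Q|g|\ge\tfrac12\int_{B_0}|f^*|\qquad\text{and}\qquad\|g\|_{L^2(Q)}\le\|f^*\|_{L^2([0,1]^d)}+1 .$$
By (C.1), this forces $N(A)\le C_3n$ for a constant $C_3$.

Thus, whenever $\mathrm{MSE}(\hat f_n)<c_3$, the map $x\mapsto\hat Ax$ is admissible under (G) with a fixed constant $C$. Theorem 4.4 gives the result with $c=\min(c_3,\delta^3\sigma^2)$. ∎
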